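# The Number of Models in Sieve Regression: Optimal Selection, Divergent Averaging, and a Leverage Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the number $M_n$ of candidate models affects the unconditional integrated mean-squared error (IMSE) of cross-validation (CV) selection and of jackknife model averaging (JMA). We consider polynomial regression with a smooth regression function, sub-Gaussian heteroskedastic errors, and a regressor density of order $x^{a-1}$ on $[0,1]$, where $a$ is a positive integer. Optimality means attaining the infeasible best IMSE up to a factor arbitrarily close to one and an additive term of order $(\log n)^2/n$.

CV selection is optimal for every $M_n$ up to a fixed fraction of $n$. JMA is optimal over the whole simplex up to $M_n$ of order $n^{1/(2a)}(\log n)^{1-1/(2a)}$, and this order is sharp. With homoskedastic normal errors and density $ax^{a-1}$, the IMSE of JMA tends to infinity once $M_n=o(n)$ exceeds a constant multiple of it. Averaging can therefore diverge on a list from which selection is optimal, and no deterministic $M_n=o(n)$ makes it optimal for all these designs. We give a data-dependent rule for $M_n$, based on leverage, which restores optimality. The rule applies to any nested sieve satisfying a uniform approximation condition, with the best asymptotic IMSE over all orders as the benchmark.

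## 1 Introduction

A sieve regression is usually tuned in two steps. The researcher writes down a list of $M_n$ models of increasing size. The data then either select one of them or determine weights on all of them. The second step has a large theory. The first has little, and it is tempting to think that it hardly matters, since a poor model should receive almost no weight.

Hansen (2014) proposed that cross-validation (CV) selection and jackknife model averaging (JMA) be judged by integrated mean-squared error (IMSE), and recommended averaging. His Section 10 notes the absence of a theory for $M_n$ and asks for a justified data-dependent rule. In this paper we provide such a theory for power series, and such a rule for nested sieves.

Our main finding is that the two methods respond to $M_n$ in opposite ways. Take polynomial regression with a uniform regressor, homoskedastic normal errors and a continuously differentiable regression function. Selection attains the oracle IMSE for any $M_n\le cn$. Averaging attains its oracle for $M_n\le c\sqrt{n\log n}$. Both statements hold up to a factor arbitrarily close to one and a term of order $(\log n)^2/n$. But if $C\sqrt{n\log n}\le M_n=o(n)$, the IMSE of JMA is at least $\exp(M_n^2/10n)$. If the regressor density vanishes at an endpoint, the breakdown can occur at an arbitrarily small power of $n$.

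The reason is that CV selects an oversized model with exponentially small probability, while JMA can give it a weight which is only polynomially small. On certain rare samples the model has an exponentially large variance which its leave-one-out errors do not reveal. Selection is protected against these samples and averaging is not. We prove the averaging half of this explanation as a finite-sample inequality for nested regressions on a fixed design. We then show that it is enough to end the list when the maximal leverage over the support of the regressor passes a threshold.

The optimality of CV selection is due to Li (1987) and Andrews (1991), and that of JMA to Hansen and Racine (2012). Continuous weights were treated by Wan, Zhang and Zou (2010) and Zhang, Wan and Zou (2013). Peng, Li and Yang (2025) and Peng (2025) proved risk optimality of Mallows averaging over long nested lists. These results all measure fit at the sample points, where the effect studied here does not appear.

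For IMSE, Hansen (2015) gave expansions at nonrandom weights, and Hansen (2014) gave optimality theorems for power series with $M_n=O(n^{1/4})$ and weights on a fixed grid. Those theorems evaluate the IMSE function at the estimated order or weights, which differs from the IMSE of the feasible estimator. They also use a small-ball condition which power series of unbounded degree cannot satisfy, as we explain in Section 2. Mourtada (2022) studies the role of such conditions for a single regression.

Other work on random designs bounds the error in probability, or truncates the estimator. See Newey (1997), Baraud (2002), Cohen, Davenport and Leviatan (2013), and Belloni, Chernozhukov, Chetverikov and Kato (2015). The idea of limiting a model list through the sample Gram matrix appears in Comte and Genon-Catalot (2020), for penalized selection.

The exponent which governs our results is known in approximation theory. It was found for equispaced points by Coppersmith and Rivlin (1992) and for other deterministic grids by Adcock, Platte and Shadrin (2019). Xu and Zhang (2024) proved ill-conditioning for random points. These papers concern one polynomial fit. Our question is which data-driven procedures inherit its instability.

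Section 2 defines the estimators and Section 3 the power series model. Sections 4 and 5 treat selection and averaging. Section 6 gives the finite-sample inequality, and Section 7 the rule for $M_n$. Section 8 summarizes. The assumptions are collected in Section 9 and the proofs in Section 10.

## 2 Estimators and Their Risk

Let $(y_i,x_i)$, $i=1,\dots,n$, be a random sample with
$$y_i=g(x_i)+e_i,\qquad \mathbb E(e_i\mid x_i)=0,\qquad \sigma_i^2=\mathbb E(e_i^2\mid x_i).$$
The regressor has distribution $F$ on a known set $\mathcal X$, and $\|\cdot\|$ applied to a function is the $L^2(F)$ norm.

Model $m$ uses the vector $z_m(x)$ of the first $K_m$ terms of a sequence of bounded functions which are linearly independent in $L^2(F)$, with $K_1<K_2<\cdots$. The estimators do not depend on the basis, so we take it to be orthonormal. Let $Z_m$ be the regressor matrix and $\widehat g_m$ the least-squares fit. The leverage function and the leverage values are
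$$\tau_m(x)=z_m(x)'(Z_m'Z_m)^{-1}z_m(x),\qquad h_{mi}=\tau_m(x_i).$$
Both are nondecreasing in $m$. The vector $\tilde e_m$ of leave-one-out errors has entries $(y_i-\widehat g_m(x_i))/(1-h_{mi})$.

For $w$ in the unit simplex $\mathcal H_M\subset\mathbb R^M$, set
$$\widehat g_w=\sum_m w_m\widehat g_m,\qquad CV_n(w)=\frac1n\Big|\sum_m w_m\tilde e_m\Big|^2,\qquad ISE_n(w)=\|\widehat g_w-g\|^2 .$$
We identify model $m$ with the $m$'th vertex. The CV choice $\widehat m$ minimizes $CV_n$ over the vertices of $\mathcal H_{M_n}$, and the JMA weights $\widehat w$ minimize it over all of $\mathcal H_{M_n}$. Ties may be broken in any measurable way.

For nonrandom $w$, let $IMSE_n(w)=\mathbb E\,ISE_n(w)$. The IMSEs of the two feasible estimators are
$$R_n^{CV}=\mathbb E\,ISE_n(\widehat m),\qquad R_n^{JMA}=\mathbb E\,ISE_n(\widehat w).$$
These are their mean-squared forecast errors less $\mathbb Ee_i^2$. Unlike $IMSE_n(\widehat w)$, they account for the dependence between the weights and the fits.

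Let $r_m=g-z_m'\beta_m$ be the population projection error, $\phi_m=\|r_m\|$, and $\Omega_m=\mathbb E\,z_m(x_i)z_m(x_i)'\sigma_i^2$. Hansen's asymptotic IMSE is $IMSE_n^*(w)=I_n(w)/n$, where
$$I_n(w)=\sum_{m,k}w_mw_k\big(n\phi_{\max(m,k)}^2+\operatorname{tr}\Omega_{\min(m,k)}\big).$$

We write $A_n\simeq B_n$ if for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all large $n$,
$$|A_n-B_n|\le\varepsilon B_n+C_\varepsilon\frac{(\log n)^2}{n}.$$
This implies $A_n/B_n\to1$ whenever $nB_n/(\log n)^2\to\infty$.

Assumption 1.3 of Hansen (2014) requires $\mathbb P(|p(x_i)|\le u)\le\psi u^\alpha$ for small $u$, uniformly over unit-norm functions $p$ in all the models. For a uniform regressor, $p(x)=\sqrt{2m-1}\,x^{m-1}$ has unit norm and tends to zero at every $x<1$, so the condition fails. We use no condition of this kind.

## 3 Power Series

In Sections 3–5, $\mathcal X=[0,1]$ and model $m$ consists of the polynomials of degree less than $m$. The regressor density is of order $x^{a-1}$ for an integer $a\ge1$, and $g$ has $a$ continuous derivatives. The usual case of a density bounded away from zero and infinity is $a=1$. Define
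$$L_m=\left(\frac{m^{2a}}{n}\right)^{1/(2a-1)}=m\left(\frac mn\right)^{1/(2a-1)}.\tag{1}$$
Thus $L_m=m^2/n$ when $a=1$.

To interpret (1), let the density be $ax^{a-1}$ and let $m=o(n)$. The interval $[0,(L_m/m)^2]$ contains no observation with probability about $e^{-L_m}$. In that case model $m$ must extrapolate across it, which inflates its variance near zero by at least about $e^{4L_m}$. What matters for selection is whether $L_m$ is small relative to $m$. What matters for averaging is whether it is small relative to $\log n$.

For any $k$, at least half of the weight lies on one side of $k$. Hence $I_n(w)\ge c\min(n\phi_k^2,k)$. It follows that the relations $\simeq$ below give ratios tending to one whenever $\log(1/\phi_m)=o(\sqrt m)$. This includes approximation errors which decay polynomially.

## 4 Cross-Validation Selection

**Theorem 1.** *Under Assumptions 1 and 3 there is a $c>0$ such that, for every sequence $M_n\le cn$,*
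$$R_n^{CV}\simeq\min_{m\le M_n}IMSE_n(m)\simeq\min_{m\le M_n}IMSE_n^*(m).$$

The estimator is neither trimmed nor truncated. Any choice with $\sqrt n\le M_n=o(n)$ contains the minimizer of $IMSE_n^*$ for large $n$, and is optimal for all $a$ simultaneously. The linear order of the upper limit cannot be relaxed to cover all estimable models.

**Proposition 1.** *Under Assumptions 3 and 4, if $(n+1)/2\le M_n\le n-1$ then $R_n^{CV}=R_n^{JMA}=\infty$.*

## 5 Jackknife Averaging

**Theorem 2.** *Under Assumptions 1 and 3 there is a $c>0$ such that, if $L_{M_n}\le c\log n$, then*
$$R_n^{JMA}\simeq\inf_{w\in\mathcal H_{M_n}}IMSE_n(w)\simeq\min_{w\in\mathcal H_{M_n}}IMSE_n^*(w).$$

For $a=1$ this allows $M_n^2$ of order $n\log n$. The usual sufficient condition for convergence of the sample Gram matrix is the stronger $M_n^2=o(n/\log n)$. Our main result is that the range in Theorem 2 is sharp up to its constant.

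**Theorem 3.** *Under Assumptions 3 and 4 there is a $C<\infty$ such that, if $L_{M_n}\ge C\log n$ and $M_n=o(n)$, then for all large $n$*
$$\exp(L_{M_n}/10)\le R_n^{JMA}\le\exp(CL_{M_n}).$$

Theorem 3 holds for every regression function with $a$ continuous derivatives. Throughout its range, Theorem 1 shows that selection from the same list is optimal and that $R_n^{CV}\to0$.

For an example, take density $4x^3$ and $M_n=\lfloor4n^{0.15}\rfloor$, the slow rate which Hansen (2014) uses for the number of knots in his spline simulations. Applied to polynomials, it gives $L_{M_n}$ of order $n^{1/35}$. The IMSE of JMA then grows faster than every power of $n$.

A list short enough to be safe for every $a$ is too short to approximate $g$ well.

**Corollary 1.** *For every deterministic sequence $M_n=o(n)$ there is a model satisfying Assumptions 3 and 4 for which*
$$\limsup_{n\to\infty}\frac{R_n^{JMA}}{\inf_{M\ge1}\min_{w\in\mathcal H_M}IMSE_n^*(w)}=\infty .$$

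## 6 Why Averaging Inherits Instability

A large variance for one candidate does not by itself imply Theorem 3. The weights might avoid that candidate on precisely the samples where it is unstable. The errors of neighboring candidates might also cancel. The next result rules out both possibilities. It concerns a fixed design and does not involve polynomials.

Let $b_m\in\mathbb R^n$ be the residual vector from regressing $g(x_i)$ on $z_m(x_i)$, and let $\rho_m=\sum_ih_{mi}^2$.

**Theorem 4.** *Let the design be fixed, $K_m=m$ for $m\le M<n$, $Z_M$ be of full column rank, and the errors be independent $N(0,\sigma^2)$. Fix a point $x$ and indices $m_1<m_2<M$. Suppose that*

*(a) $(1-h_{Mi})^{-1}$, $|g(x_i)|$ and $|b_{mi}|$ are at most $T$ for all $i$ and $m\le M$, and the Euclidean norm $|b_{m_1}|$ is at most $T$;*

*(b) $\tau_{m_2}(x)\ge n^8\tau_{m_1}(x)>0$.*

*Set*
$$t=\log n+\log\frac{\tau_M(x)}{\tau_{m_1}(x)}+\frac{\rho_M^2}{M-m_2}.$$
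*There are constants $c,C>0$, depending only on $T$ and $\sigma$, such that if $n\ge C$ and $t\le c(M-m_2)$, then JMA over $\mathcal H_M$ satisfies*
$$\mathbb P\Big(\widehat g_{\widehat w}(x)\ge n^{-3}\sqrt{\tau_{m_2}(x)}\Big)\ge\exp\Big(-Ct\log\frac{eM}{M-m_2}\Big).$$

The bound on $h_{Mi}$ says that the instability of the largest model is invisible at the sample points. The size of the resulting error is governed by the level of $\tau_m(x)$. Its probability depends on $\tau_m(x)$ only through the growth over the last part of the list. When that growth is exponential and $m_1/M$ is near one, the size dominates.

## 7 A Data-Dependent Number of Models

Theorem 4 suggests checking leverage on all of $\mathcal X$, and not only at the observations. Choose thresholds $\delta_n$ with
$$\delta_n\ge(\log n)^{-2},\qquad\delta_n\log n\to0,\tag{2}$$
for example $\delta_n=1/(\log n\log\log n)$. Define
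$$\widehat M=\max\Big\{m:\ Z_m'Z_m\text{ is nonsingular and }\sup_{x\in\mathcal X}\tau_m(x)\le\delta_n\Big\}.\tag{3}$$
Apply CV or JMA to models $1,\dots,\widehat M$, and estimate $g$ by zero if the set in (3) is empty. The rule uses only the regressors and the set $\mathcal X$.

**Theorem 5.** *Under Assumptions 1 and 2 and condition (2), the estimators based on $\widehat M$ satisfy*
$$R_n^{JMA}\simeq\inf_{M\ge1}\min_{w\in\mathcal H_M}IMSE_n^*(w),\qquad R_n^{CV}\simeq\inf_{m\ge1}IMSE_n^*(m).$$

The benchmark has no limit on the order and no grid on the weights. The theorem covers every model of Section 3 without knowledge of $a$, so (3) achieves what Corollary 1 rules out for deterministic lists. It also covers multivariate power series and nested splines under the conditions described in Section 9.

## 8 Summary

For power series, the length of the list is a minor decision for selection and a major one for averaging. Selection tolerates a number of models proportional to $n$. Averaging breaks down at a much smaller number which depends on the regressor distribution. Ending the list by the leverage rule (3) removes the problem.

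The divergence is a statement about expected loss and is caused by rare samples. We do not claim divergence in probability. We also leave open the exact constant at the JMA threshold, the behavior of JMA when $M_n/n$ has a limit in $(0,1/2)$, and non-nested lists.

## 9 Regularity Conditions

Define $\zeta_m=\sup_{\mathcal X}|z_m(x)|$ and $E_m=\inf_\beta\sup_{\mathcal X}|g(x)-z_m(x)'\beta|$. Note that $\zeta_m^2\ge K_m$.

**Assumption 1.** *For constants $\underline\sigma>0$ and $b<\infty$, almost surely $\sigma_i^2\ge\underline\sigma^2$ and $\mathbb E(\exp(e_i^2/b^2)\mid x_i)\le2$.*

**Assumption 2.** $\sup_m\zeta_{m+1}E_m<\infty$.

**Assumption 3.** *$\mathcal X=[0,1]$ and model $m$ consists of the polynomials of degree less than $m$. For an integer $a\ge1$, $F$ has a density $f$ with $f(x)/x^{a-1}$ bounded away from zero and infinity, and $g$ has $a$ continuous derivatives.*

**Assumption 4.** *$f(x)=ax^{a-1}$, and $e_i$ is $N(0,\sigma^2)$ and independent of $x_i$, with $\sigma>0$.*

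Assumption 2 implies that $g$ is bounded. It also bounds $\zeta_m\phi_m$ and $\sup|r_m|\le(1+\zeta_m)E_m$ uniformly in $m$.

Consider a $q$-dimensional cube with a density bounded away from zero and infinity. There $\zeta_m=O(K_m)$ for power series and $\zeta_m=O(K_m^{1/2})$ for splines on even partitions (Newey, 1997). If $K_{m+1}=O(K_m)$ and $E_m=O(K_m^{-s/q})$, Assumption 2 holds for $s\ge q$ and $s\ge q/2$ respectively. These are the smoothness levels in Assumption 4 of Hansen (2014).

Under Assumption 3, Jackson's theorem gives $E_m=O(m^{-a})$. By Lemma 1 below, Assumption 3 therefore implies Assumption 2. Assumption 4 implies Assumption 1, and is used only for the negative results.

## 10 Technical Proofs

The constants $c,C$ may change from line to line and depend only on the model. We write $A\lesssim B$ for $A\le CB$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Put $\ell=\log n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-6})$.

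Let $P_m$ be the projection on the columns of $Z_m$, and define
$$\widehat Q_m=Z_m'Z_m/n,\quad\Lambda_m=\|\widehat Q_m^{-1}\|,\quad D_m=\operatorname{diag}\big((1-h_{mi})^{-1}\big),\quad B_m=D_m(I-P_m),\quad A_m=I-B_m.$$
Then $\tilde e_m=B_my$, and $A_m$ has zero diagonal. With $p$ ranging over model $m$,
$$\tau_m(x)=\sup_p\frac{p(x)^2}{\sum_jp(x_j)^2},\qquad\frac1{1-h_{mi}}=1+\sup_p\frac{p(x_i)^2}{\sum_{j\ne i}p(x_j)^2}.\tag{4}$$
Since $\|\widehat g_m\|^2\le\Lambda_M|y|^2/n$ for $m\le M$, we also have
$$\mathbb E\sup_{w\in\mathcal H_M}ISE_n(w)^\nu\lesssim1+\mathbb E\Lambda_M^\nu,\qquad\nu=1,2.\tag{5}$$

We use four groups of standard inequalities. Let $t\ge1$.

**(S1)** Given the regressors, for a fixed vector $v$ and matrix $B$, each of the following holds with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013):
$$|v'e|\lesssim\sqrt t\,|v|,\qquad|Be|\lesssim\|B\|_F+\sqrt t\,\|B\|,\qquad|e'Be-\mathbb Ee'Be|\lesssim\sqrt t\,\|B\|_F+t\|B\|.$$

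**(S2)** $\mathbb P(\Lambda_m>2)\le K_m\exp(-n/8\zeta_m^2)$, and $\mathbb P(\|Z_m'Z_m\|>u)\le K_m\exp(-u/\zeta_m^2)$ for $u\ge8n$ (Tropp, 2012).

**(S3)** Let $V_i$ be i.i.d. centered vectors with $|V_i|\le b$ and $\sup_{|u|=1}\sum_i\mathbb E(u'V_i)^2\le v$. With probability at least $1-e^{-t}$, $|\sum V_i|\lesssim(\sum\mathbb E|V_i|^2)^{1/2}+\sqrt{vt}+bt$ (Bousquet, 2002).

**(S4)** Let $H$ be a real trigonometric polynomial of degree at most $D$, where $D\ge1$. With integrals over a period, $\sup|H|\lesssim D\int|H|$ and $\int|H(\theta+\mathrm iv)|\,d\theta\le e^{D|v|}\int|H|$. If $|H|$ is maximal at $\theta_0$, Riesz's lemma gives $|H(\theta)|\ge|H(\theta_0)|\cos D(\theta-\theta_0)$ for $|\theta-\theta_0|\le\pi/2D$. See Borwein and Erdélyi (1995).

### 10.1 The sample design for power series

Assumption 3 holds in this subsection. Write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and $\theta_*=\min(\theta,\pi-\theta)$. The sample angles $\theta_i$ have a density of the same order as
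$$\omega(\theta)=x^{a-1}\sin\theta\asymp\theta^{2a-1}(\pi-\theta)\gtrsim\theta_*^{2a-1}.$$
For $p$ in model $m$, $H(\theta)=p(x)^2\omega(\theta)$ is an odd trigonometric polynomial of degree at most $2am$. It is nonnegative on $[0,\pi]$, and $\int_0^\pi H\asymp\|p\|^2$.

**Lemma 1.** *$|z_m(x)|^2\lesssim m/\omega(\theta)$, $\ \zeta_m^2\lesssim m^{2a}$, and $\mathbb E|z_m(x_i)|^4\lesssim m^{2a}\log(em)$.*

**Proof:** The first bound is (S4) applied to $H$. It gives $p(x)^2\lesssim m^{2a}\|p\|^2$ when $\theta_*\ge1/m$. Every angle is within $1/m$ of that region, so Riesz's lemma gives the second bound. Together they yield
$$\mathbb E|z_m(x_i)|^4\lesssim\int_0^\pi\min(m^2/\omega,\,m^{4a}\omega)\le\int_0^\pi\min(m^2/\omega,\,m^{2a+1})\lesssim m^{2a+1}\int_0^\pi\min\Big(1,\frac1{m\theta}\Big)d\theta .\qquad\blacksquare$$

The next lemma uses a localization in the spirit of Kovrijkine (2001). For an integer $J\le m$, divide $[0,\pi]$ into $J$ *windows* of length $\lambda=\pi/J$. Divide each window into $4N$ equal *cells*, where $N=\lceil C_0m/J\rceil$ and $C_0\ge1$ is a large constant. Call a cell *full* if it contains at least half its expected number of sample angles. Call a window *bad* if fewer than $2N$ of its cells are full. Put $j_*=\min(j,J+1-j)$.

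**Lemma 2.** *If $k$ windows are bad, then at most $Nk$ eigenvalues of $\widehat Q_m$ are below $e^{-CN}$. For any set $S$ of windows,*
$$\mathbb P(\text{all windows in }S\text{ are bad})\le\prod_{j\in S}2^{4N}\exp\big(-cnj_*^{2a-1}/J^{2a}\big).\tag{6}$$

**Proof:** In each bad window fix $N$ equally spaced nodes, and restrict $p$ to vanish at them. This defines a subspace of codimension at most $Nk$. In each other window choose $N$ full cells, no two adjacent. From each chosen cell take as node the sample angle at which $p^2$ is smallest.

In every window the nodes $t_1,\dots,t_N$ are at least $\lambda/4N$ apart. Their Lagrange polynomials are therefore bounded on the window by $(8N)^{N-1}/(N-1)!\le(8e)^N$. Let $H_j^*$ be the supremum of $|H|$ over the complex $2\lambda$-neighborhood of window $j$. The Lagrange remainder formula and Cauchy's estimate give, on that window,
$$H(\theta)\le(8e)^N\sum_sH(t_s)+2^{-N}H_j^*.\tag{7}$$

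By the mean value inequality, $H_j^*$ is at most $\lambda^{-2}$ times the area integral of $|H|$ over the $3\lambda$-neighborhood. These neighborhoods have bounded overlap. Hence (S4) gives
$$\lambda\sum_jH_j^*\lesssim e^{6a\pi m/J}\int_0^\pi H .$$
For large $C_0$, the last term of (7) thus contributes at most half of $\int_0^\pi H$.

Since $\omega$ is comparable to a fixed polynomial, its maximum on any cell is at most a constant times its average there. For the node $t_s$ of a full cell, it follows that $\lambda H(t_s)\lesssim Nn^{-1}\sum p(x_i)^2$, where the sum is over that cell. Integrating (7) gives $\|p\|^2\le e^{CN}n^{-1}\sum_ip(x_i)^2$ on the subspace. This proves the first claim.

If all windows in $S$ are bad, each contains $2N$ cells which are not full. There are at most $2^{4N|S|}$ choices of these cells. Any half of window $j$ has probability at least $cj_*^{2a-1}/J^{2a}$. The union of the chosen cells contains less than half its expected count, so the binomial Chernoff bound gives (6). ∎

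**Lemma 3.** *(i) For each $\nu\ge1$ there are $c_\nu,C_\nu>0$ such that $\mathbb E\Lambda_m^\nu\le C_\nu\exp(C_\nu L_m)$ for $m\le c_\nu n$.*

*(ii) For $m\le n$ and $t>0$, with probability at least $1-2e^{-t}$, $\ \rho_m\lesssim L_m\log(em/L_m)+t$.*

**Proof:** Write $L=L_m$, and note that $L\le m$.

(i) For $\max(1,L)\le s\le m$, apply Lemma 2 with $J=\lfloor m/s\rfloor$. Since $n/J^{2a}\ge s(s/L)^{2a-1}\ge1$, summing (6) over single windows gives
$$\mathbb P(\Lambda_m>e^{C_1s})\le\exp\big(Cs-cs(s/L)^{2a-1}\big).$$
This is at most $e^{-(\nu C_1+1)s}$ once $s$ exceeds a suitable multiple of $1+L$. Integrating the tail bounds $\mathbb E\min(\Lambda_m,e^{C_1m})^\nu$ as claimed. At $s=m$ we also get $\mathbb P(\Lambda_m>e^{C_1m})\le e^{Cm-cn}$.

For the far tail, divide $[0,1]$ into $km$ equal intervals, where $k\ge2$. If $2m$ of them are occupied, there are $m$ observations at least $1/km$ apart. Lagrange interpolation then gives $\Lambda_m\le n(Ck)^{2m}$. Fewer than $2m$ are occupied with probability at most
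$$\binom{km}{2m}(C/k)^n\le(Ck)^{2m}(C/k)^n.$$
Summing over $k$ beyond a large constant gives $\mathbb E\Lambda_m^{2\nu}\le n^{2\nu}e^{C_\nu m}$ when $m\le c_\nu n$. By Cauchy–Schwarz, the event $\Lambda_m>e^{C_1m}$ contributes at most $n^\nu e^{C_\nu m-cn}$ to $\mathbb E\Lambda_m^\nu$. This is bounded if $c_\nu$ is small.

(ii) Take $J=m$, so that $N$ is constant, and let $k$ be the number of bad windows. By (6),
$$\mathbb Ee^k=\sum_S(e-1)^{|S|}\,\mathbb P(\text{all of }S\text{ bad})\le\exp\Big(C\sum_{j\ge1}e^{-c(j/L)^{2a-1}}\Big)\le e^{CL}.$$
So $k\le CL+t$ with probability at least $1-e^{-t}$.

Split $h_{mi}$ according to the eigenvalues of $\widehat Q_m$ below and above the constant $e^{-CN}$. The first parts lie in $[0,1]$ and sum to at most $Nk$. The second part is at most $u_i=\min(1,C|z_m(x_i)|^2/n)$. Thus $\rho_m\le2Nk+2\sum u_i^2$. By Lemma 1 and (1),
$$n\mathbb Eu_i^2\lesssim\int_0^\pi\min\Big(n\omega,\frac{m^2}{n\omega}\Big)\lesssim m\int_0^\pi\min\Big(1,\frac L{m\theta}\Big)d\theta\lesssim L\log\frac{em}L .$$
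Finally $\mathbb E\exp(\sum u_i^2)\le\exp(2n\mathbb Eu_i^2)$, and Markov's inequality finishes the proof. ∎

### 10.2 A uniform approximation on the simplex

We return to a general nested sieve. Define
$$\Gamma_m=\max\big(\Lambda_m,\|\widehat Q_m\|,\|D_m\|\big),\qquad\pi_m=\frac{\mathbb E|z_m(x_i)|^4}n+\Big(1+\frac{\zeta_m^2}n\Big)^2\ell^2,\qquad\Delta_m=\Gamma_m^2\sqrt{\pi_m}.$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $M$ be nonrandom with $K_M<n$. Suppose that for some $\eta_n\to0$, w.h.p.*
$$\Delta_m^2\le\eta_nK_m/\ell+C\ell^2\quad\text{for all }m\le M.\tag{8}$$
*Then w.h.p., for all $w\in\mathcal H_M$,*
$$|nISE_n(w)-I_n(w)|+\big|nCV_n(w)-|e|^2-I_n(w)\big|\lesssim\sqrt{\eta_n}\,I_n(w)+\ell\sqrt{I_n(w)}+\ell^2.\tag{9}$$

**Proof:** We apply (S1) and (S3) with $t=10\ell$, so all bounds below hold w.h.p. simultaneously for all pairs of models. Let $\mathbf r_m$ be the vector with entries $r_m(x_i)$, and let $U_m=Z_m/\sqrt n$.

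*Step 1: linear approximations.* Fix $m$ and drop it from the notation. By (S3),
$$\|\widehat Q-I\|_F^2+|U'\mathbf r|^2+n^{-2}\sum_i|z(x_i)|^4\lesssim\pi.\tag{10}$$
For the first term we used $\mathbb E(z'Bz)^2\le\zeta^2\|B\|_F^2$. For the second we used the boundedness of $\zeta\phi$ and $\sup|r|$.

Write $U=OS$ by Gram–Schmidt, where $O$ has orthonormal columns and $S$ is upper triangular with positive diagonal. The matrices $O_m$ are nested. We have $S-(S')^{-1}=(S')^{-1}(\widehat Q-I)$. The two matrices on the left overlap only on the diagonal, and $|s-1/s|\ge\max(|s-1|,|1/s-1|)$ for $s>0$. Therefore
$$\|S-I\|_F+\|S^{-1}-I\|_F\lesssim\sqrt{\Gamma\pi}.$$
Both spectral norms are at most $2\sqrt\Gamma$.

Put $\gamma=O'e$ and $u=U'e=S'\gamma$. The least-squares coefficients satisfy $\sqrt n(\widehat\beta-\beta)=S^{-1}\gamma+\widehat Q^{-1}U'\mathbf r$. By (S1) and (10),
$$|u-\gamma|\lesssim\Delta,\qquad\big\|\sqrt n(\widehat g-g)-(z'\gamma-\sqrt n\,r)\big\|\lesssim\Delta.\tag{11}$$

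Next put $v=e-\tilde e=A(e+\mathbf r)-\mathbf r$. We have $A-P=-(D-I)(I-P)$ and $h_i\le\Gamma|z(x_i)|^2/n$. Hence $\|A-P\|\le\Gamma$ and $\|A-P\|_F\le\|D-I\|_F\lesssim\Delta$. Also $|P\mathbf r|\lesssim\sqrt{\Gamma\pi}$, so
$$|A\mathbf r|\le(1+\Gamma)|P\mathbf r|+\|D-I\|_F\sup|r|\lesssim\Delta.$$
Since $Pe=O\gamma$, (S1) gives
$$|v-(O\gamma-\mathbf r)|\lesssim\Delta.\tag{12}$$

*Step 2: fluctuations.* Let $d_m=\sqrt{K_m}+\sqrt n\,\phi_m+\ell$. By (8), $\ell\,\Gamma_m\le\Delta_m\lesssim d_m$. We claim that each of
$$|u_m|^2-\operatorname{tr}\Omega_m,\qquad\mathbf r_m'\mathbf r_k-n\phi_{\max(m,k)}^2,\qquad\mathbf r_m'O_k\gamma_k,\qquad\sqrt n\!\int\! r_mz_k'\gamma_k\,dF,\qquad e'v_m\tag{13}$$
is $O(\sqrt\ell\,(d_m+d_k))$.

For the first, apply (S1) with $\|\widehat Q_m\|_F\lesssim d_m$, and then (S3) to the conditional mean $n^{-1}\sum_i|z_m(x_i)|^2\sigma_i^2$. The second follows from (S3), and it implies $|\mathbf r_m|\lesssim d_m$. The third and fourth are linear in $e$, with coefficient norms at most $|\mathbf r_m|$ and $\sqrt n\,\phi_m$. For the last, $e'A_me$ has conditional mean zero, and $\|A_m\|_F+\ell\|A_m\|+|A_m\mathbf r_m-\mathbf r_m|\lesssim d_m$.

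*Step 3: averaging.* For numbers $s_m\in[1,Cn]$, group the indices by the dyadic interval containing $s_m$. Cauchy–Schwarz over the $O(\ell)$ groups gives
$$\Big(\sum_mw_m\sqrt{s_m}\Big)^2\lesssim\ell\sum_{m,k}w_mw_k\min(s_m,s_k).$$
Let a subscript $w$ denote a weighted average, with vectors padded by zeros, and write $I=I_n(w)$. Taking $s_m=K_m$ and $s_m=1+n\phi_m^2$ shows that
$$d_w\lesssim\sqrt{\ell I}+\ell,\qquad\Delta_w\lesssim\sqrt{\eta_nI}+\ell .$$
Let $\mathcal E$ be the right side of (9). Then $\sqrt\ell\,d_w+(\sqrt I+\ell)\Delta_w\lesssim\mathcal E$.

By nestedness, $|u_w|^2=\sum w_mw_k|u_{\min(m,k)}|^2$. Hence (13) and (11) give
$$|\gamma_w|^2=\sum w_mw_k\operatorname{tr}\Omega_{\min(m,k)}+O(\mathcal E).$$
Expanding squares and using (13) again, both $\|z_M'\gamma_w-\sqrt n\,r_w\|^2$ and $|O_M\gamma_w-\mathbf r_w|^2$ equal $I+O(\mathcal E)$. By (11) and (12), so do $nISE_n(w)$ and $|v_w|^2$. Finally $nCV_n(w)=|e|^2-2e'v_w+|v_w|^2$, and $e'v_w=O(\mathcal E)$. ∎

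We record two consequences. First, for large $n$ the bound in (9) is at most $\varepsilon I_n(w)+C_\varepsilon\ell^2$. So on the event (9), any minimizer $\widetilde w$ of $CV_n$ over any set $\mathcal W\subset\mathcal H_M$ satisfies, after rescaling $\varepsilon$,
$$\Big|nISE_n(\widetilde w)-\inf_{\mathcal W}I_n\Big|\le\varepsilon\inf_{\mathcal W}I_n+C_\varepsilon\ell^2.\tag{14}$$

Second, (8) holds over any range of models with $\zeta_m^2\le\kappa_nn$, where $\kappa_n\ell\to0$. Indeed, (S2) then gives $\Gamma_m\le8$ w.h.p., while $\pi_m\lesssim\kappa_nK_m+\ell^2$. We call such a range *stable*.

### 10.3 The optimality theorems

**Proof of Theorem 2:** Write $M=M_n$. We verify (8). By Lemma 1, the models with $m^{2a}\le n/\ell^2$ form a stable range. The remaining models have $m\ge n^{1/(3a)}$ for large $n$. For them, Lemma 1 and $L_M\le c\ell$ bound $\zeta_m^2/n$ and $\pi_m$ by a power of $\ell$.

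Apply Lemma 3(i) with $\nu=160a$ to the full sample and to each leave-one-out sample. For small $c$, all these moments are $O(n)$. By Markov's inequality, w.h.p. all $n+1$ inverse Gram matrices of model $M$ have norm at most $n^{1/(20a)}$. By (4) and (S2), $\Gamma_m\le n^{1/(20a)}\ell^C$. Hence $\Delta_m^2\le n^{1/(5a)}\ell^C\le m/\ell^2$, which proves (8).

For small $c$, (5) and Lemma 3(i) give $\mathbb E\sup_wISE_n(w)^2\lesssim n$. By Cauchy–Schwarz, the complement of the event (9) contributes $o(1/n)$ to every risk. Taking expectations in (9) and (14) proves the theorem. ∎

**Proof of Theorem 1:** Let $m_0=\lfloor n^{1/(2a)}\rfloor$, so that $L_{m_0}\le1$. The preceding proof applies to the first $\min(M_n,m_0)$ models, with $\mathcal W$ the set of vertices. It remains to show that larger models affect neither the oracle nor the estimator.

For $m>m_0$, we have $I_n(m)\ge\underline\sigma^2m$ and $nIMSE_n(m)\ge\underline\sigma^2\,\mathbb E\operatorname{tr}\widehat Q_m^{-1}\ge\underline\sigma^2m$. In contrast, $\min_{m\le m_0}I_n(m)\lesssim n^{1/(2a+1)}=o(m_0)$. This disposes of the oracle.

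Now let $m_0<m\le cn$. Fix a small $\varepsilon>0$. The constants $C$ below do not depend on it. We compare model $m$ with the model
$$k=\big\lceil(n/\varepsilon m)^{1/(2a)}\big\rceil,$$
which becomes smaller as $m$ grows. For large $n$ we have $k\le\varepsilon m$, $nE_k^2\lesssim\varepsilon m$ and $\zeta_k^2\lesssim n/\varepsilon m$. Let $s_k$ be the vector of sample values of the best uniform approximation error.

By (S2), outside an event of probability $ne^{-\varepsilon m/C}$, all $h_{ki}\le1/2$. Then $\|B_k\|\le2$ and $\|A_k\|_F^2=\sum_ih_{ki}/(1-h_{ki})\le2k$. Since $\tilde e_k=e-A_ke+B_ks_k$, (S1) with $t=\varepsilon m$ gives
$$nCV_n(k)-|e|^2=|B_ks_k-A_ke|^2-2e'A_ke+2e'B_ks_k\le C\varepsilon m.\tag{15}$$

For model $m$, use $(1-h)^{-2}\ge1+2h$. Setting $G=-P_m+2(I-P_m)\operatorname{diag}(h_{mi})(I-P_m)$, we get
$$nCV_n(m)\ge(e+s_m)'(I+G)(e+s_m).$$
Here $I+G$ is positive semidefinite, $\|G\|\le3$, $\|G\|_F\le3\sqrt m$, and $|s_m|\le C$. The conditional mean of $e'Ge$ is at least
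$$\sum_i\sigma_i^2h_{mi}\big(2(1-h_{mi})^2-1\big)\ge\underline\sigma^2m-C\rho_m .$$
By (1), $L_m/m$ is as small as we please when $c$ is small. Lemma 3(ii) with $t=\varepsilon m$ then gives $\rho_m\le C\varepsilon m$, and (S1) gives
$$nCV_n(m)-|e|^2\ge(\underline\sigma^2-C\sqrt\varepsilon)m.\tag{16}$$

For small $\varepsilon$, (15) and (16) exclude $\widehat m=m$. Thus $\mathbb P(\widehat m=m)\lesssim ne^{-c_1m}$, where $c_1>0$ stays fixed as $c$ decreases. By Cauchy–Schwarz, (5) and Lemma 3(i),
$$\mathbb E\big[ISE_n(\widehat m)1(\widehat m>m_0)\big]\lesssim\sqrt n\sum_{m_0<m\le cn}\exp(CL_m-c_1m/2).$$
For small $c$ this is smaller than every power of $1/n$, as is $\mathbb P(\widehat m>m_0)$. When $\widehat m\le m_0$, it minimizes $CV_n$ among the first $\min(M_n,m_0)$ models, so (14) applies. ∎

**Proof of Theorem 5:** Let $m_-$ and $m_+$ be the largest indices with $\zeta_m^2\le\delta_nn/2$ and $\zeta_m^2\le16\delta_nn$ respectively. We show that w.h.p. $m_-\le\widehat M\le m_+$.

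By (S2), w.h.p. $\sup\tau_{m_-}\le2\zeta_{m_-}^2/n\le\delta_n$. Next let $m=m_++1$. If $Z_m'Z_m$ is singular then $\widehat M<m$. Otherwise $K_m\le n$, and (S2) gives w.h.p.
$$\sup_x\tau_m(x)\ge\frac{\zeta_m^2}{\|Z_m'Z_m\|}\ge\frac{\zeta_m^2}{8\max(n,\ell\zeta_m^2)}\ge\min\Big(2\delta_n,\frac1{8\ell}\Big)>\delta_n .$$
The claim follows because $\tau_m$ is nondecreasing in $m$.

The range $m\le m_+$ is stable, so (14) holds w.h.p. with $\mathcal W=\mathcal H_{\widehat M}$ or its vertex set. Moving all weight on models above $m_-$ down to $m_-$ raises $I_n(w)$ by at most
$$n\phi_{m_-}^2\lesssim n/\zeta_{m_-+1}^2\le2/\delta_n\le2\ell^2,$$
by Assumption 2. Hence $\inf_{\mathcal W}I_n$ is within $C\ell^2$ of the infimum over all orders.

On every sample, (3) gives $\sup_x|\widehat g_m(x)|^2\le\delta_n|y|^2$ for $m\le\widehat M$. The integrated squared error therefore has second moment $O(n^2)$, and the exceptional event contributes $O(n^{-2})$ to the risk. ∎

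### 10.4 The divergence theorems

**Proof of Theorem 4:** Rescale so that $\sigma=1$. We prove the bound with $n^{-2}/2$ in place of $n^{-3}$, which absorbs the rescaling. Write $\tau_m=\tau_m(x)$, $\rho=\rho_M$ and $d=M-m_2$.

Let $q_1,\dots,q_M$ be the basis functions orthonormalized on the sample, and use the same symbols for their vectors of sample values. Then
$$\widehat g_m(x)=\sum_{j\le m}(q_j'y)\,q_j(x),\qquad\tau_m=\sum_{j\le m}q_j(x)^2 .$$

*Step 1: a change of measure.* Let $\mathbf g=\mathbb Ey$ and $\mu=\mathbf g-(P_M-P_{m_1})\mathbf g$. Then $|\mu-\mathbf g|\le|b_{m_1}|\le T$. Under $\widetilde{\mathbb P}$, let
$$y\sim N\Big(\mu,\ I+\sum_{j\le M}\alpha_jq_jq_j'\Big),\qquad\alpha_j=\kappa\sqrt{\frac t{M-j+d}} .$$
The constant $\kappa\ge1$ is chosen below. We then take $c=1/4\kappa^2$, so that $\alpha_j\le1/2$.

The coordinates $q_j'y$ are independent under both laws, and the laws agree on the orthogonal complement. A Gaussian integral gives
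$$\mathbb E\Big(\frac{d\widetilde{\mathbb P}}{d\mathbb P}\Big)^2=\prod_j(1-\alpha_j^2)^{-1/2}\exp\frac{(q_j'(\mu-\mathbf g))^2}{1-\alpha_j}\le\exp\Big(C\kappa^2t\log\frac{eM}d\Big).$$
By Cauchy–Schwarz, it suffices to show that the event in the theorem has $\widetilde{\mathbb P}$-probability at least $e^{-t}$.

*Step 2: the largest models receive weight.* For $k\le m\le m_2$, consider
$$G_{km}=\tilde e_k'(\tilde e_M-\tilde e_m)=y'B_k'(B_M-B_m)y .$$
Nestedness gives an exact identity: for any $k\le j$,
$$\operatorname{tr}(B_k'B_j)=\operatorname{tr}\big(D_kD_j(I-P_j)\big)=\operatorname{tr}D_k .$$
Consequently
$$\operatorname{tr}\big(B_k'(B_M-B_m)\big)=0,\qquad\|B_M-B_m\|_F^2=\operatorname{tr}(D_M-D_m)\le T^2(M-m).$$

Write $y=\mu+\epsilon$. For $j\le M$ we have $B_Mq_j=0$ and $B_mq_j=D_mq_j1(j>m)$. So the part of $G_{km}$ which is quadratic in $\epsilon$ has $\widetilde{\mathbb P}$-mean
$$-\sum_{m<j\le M}\alpha_j\,q_j'D_kD_mq_j\le-\sum_{m<j\le M}\alpha_j\le-\kappa\sqrt{t(M-m)/2}.$$
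The covariance matrix of $\epsilon$ has norm at most $3/2$, and $t\le M-m$. By (S1), this part exceeds its mean by at most $C\sqrt{t(M-m)}$, except with probability $2e^{-4t}$.

For the remaining parts, put $\bar b_m=(I-P_m)\mu$. Its entries are bounded by $2T$, and $|\bar b_M|\le T$. The diagonal entries of $D_MD_k-I$ and $D_mD_k-I$ lie in $[0,2T^2h_{Mi}]$. Therefore
$$V:=(B_M-B_m)'B_k\mu=\bar b_M-\bar b_m+V_0,\qquad|V_0|\le C\sqrt\rho .$$
Since $V$ lies in the range of $I-P_m$, the constant part of $G_{km}$ is
$$\mu'V=\bar b_m'V\le T^2-|\bar b_m|^2+C\sqrt\rho\,|\bar b_m| .$$
The linear part has coefficient vector $V+B_k'(B_M-B_m)\mu$, whose norm is at most $C(|\bar b_m|+\sqrt\rho)$. Apply (S1) and maximize over $|\bar b_m|$. Except with probability $2e^{-4t}$, the constant and linear parts sum to at most $C(\rho+t)$.

By the definition of $t$, $\rho\le\sqrt{td}$. Hence
$$G_{km}\le(C-\kappa/\sqrt2)\sqrt{t(M-m)}\le-1,$$
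once $\kappa$ is large. The constant $C$ here does not depend on $\kappa$. There are at most $n^2\le e^{2t}$ pairs $(k,m)$. So with $\widetilde{\mathbb P}$-probability at least $1-5e^{-2t}$, all these inequalities hold and $|y|^2\le Cn$.

On that event, let $W=\sum_{k>m_2}\widehat w_k$. If $W<1$, let $m$ be the largest index at most $m_2$ with $\widehat w_m>0$. Moving weight from $m$ to $M$ cannot decrease $CV_n$, so
$$0\le\sum_k\widehat w_k\,\tilde e_k'(\tilde e_M-\tilde e_m)\le-(1-W)+2T^2|y|^2W .$$
Thus $W\ge n^{-2}$ for large $n$.

*Step 3: the fits do not cancel.* Under $\widetilde{\mathbb P}$, the sequence $N_m=\widehat g_m(x)-\widehat g_{m_1}(x)$, $m\ge m_1$, is a centered Gaussian random walk. Its variance at $m$ lies between $\tau_m-\tau_{m_1}$ and $3\tau_m/2$. Consider the three events
$$\min_{m_1\le m\le m_2}N_m\ge-\sqrt{\tau_{m_1}},\qquad N_{m_2}\ge2\sqrt{\tau_{m_2}},\qquad\min_{m_2\le m\le M}(N_m-N_{m_2})\ge-\sqrt{\tau_{m_2}} .$$
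Embed the walk in Brownian motion. By the reflection principle and (b), their probabilities are at least constant multiples of $\sqrt{\tau_{m_1}/\tau_{m_2}}$, $1$ and $\sqrt{\tau_{m_2}/\tau_M}$.

All three events are increasing in the independent increments. By the inequality of Harris (1960), their intersection has probability at least the product, which is at least a constant multiple of $e^{-t/2}$. For large $n$ it therefore meets the event of Step 2 with $\widetilde{\mathbb P}$-probability at least $e^{-t}$.

For $m\le m_1$ we have $|\widehat g_m(x)|\le\sqrt{\tau_{m_1}}\,|y|$. On the combined event it follows that, for every $m$,
$$\widehat g_m(x)\ge\sqrt{\tau_{m_2}}\,1(m>m_2)-(1+|y|)\sqrt{\tau_{m_1}} .$$
The weights are nonnegative. Using (b),
$$\widehat g_{\widehat w}(x)\ge(n^{-2}-Cn^{-7/2})\sqrt{\tau_{m_2}}\ge\tfrac12n^{-2}\sqrt{\tau_{m_2}} .\qquad\blacksquare$$

**Proof of Theorem 3:** The upper bound follows from (5) and Lemma 3(i).

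For the lower bound, write $M=M_n$, $L=L_M$, $\delta=(L/M)^2$ and $m_0=\lfloor n^{1/(2a)}\rfloor$. Then $\delta\to0$, $M/m_0\to\infty$ and $n\delta^a=L$. We construct a set of designs which leave a gap at zero but have leverage values bounded away from one.

*Step 1: the designs.* Parametrize $[\delta,1]$ by $x=\delta+(1-\delta)\sin^2(\theta/2)$, and let $J=\lceil2.05M\rceil$. Let $\mathcal D$ be the event that:

(i) no $x_i$ lies in $[0,\delta)$;

(ii) each of the $J$ equal subintervals of $[0,\pi]$ contains a sample angle;

(iii) $\sup_{[\delta,1]}p^2\le Cm^{2a}n^{-1}\sum_ip(x_i)^2$ for all $p$ in model $m$ and all $m\le m_0$;

(iv) $\rho_M\le CL\log(eM/L)$.

Event (i) has probability $\exp(-(1+o(1))L)$. Condition on it. We obtain (ii) from the first $\lfloor0.99n\rfloor$ observations and, independently, (iii) from the others.

The conditional density on $[\delta,1]$ is at least $a\delta^{a-1}$. In a Poisson sample of mean size $0.98n$, subinterval $j$ therefore has expected count at least $\lambda\sin((j-\frac12)\pi/J)$, where
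$$\lambda=0.98\,na\delta^{a-1}(1-\delta)\sin\frac\pi{2J}\sim\frac{0.98\,a\pi M^2}{2JL}\to\infty .$$
Put $\chi(u)=-\log(1-e^{-u})$. It is convex and decreasing, with $\int_0^\infty\chi=\pi^2/6$. The Poisson counts are independent, and $\chi(\lambda\sin\theta)$ is convex in $\theta$. So minus the log-probability that all counts are positive is at most
$$\frac J\pi\int_0^\pi\chi(\lambda\sin\theta)\,d\theta\sim\frac{J\pi}{3\lambda}\sim\frac{2(2.05)^2}{3(0.98)\,a}\,L<2.86L .$$
The Poisson sample size exceeds $0.99n$ with probability $e^{-cn}$, which is negligible because $L=o(n)$. Hence (ii) has conditional probability at least $e^{-2.86L}$ for large $n$.

For (iii), map $[\delta,1]$ affinely onto $[0,1]$. The conditional density becomes at least $(1-\delta)au^{a-1}$. With probability tending to one, the remaining observations can thus be coupled to contain $\lfloor n/200\rfloor$ independent draws from $F$. Apply Lemma 3(i) at $m_0$ to these draws. With Markov's inequality and Lemma 1, this gives (iii) with conditional probability at least $1/2$.

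By Lemma 3(ii), (iv) fails with unconditional probability at most $2e^{-4L}$. Altogether, for large $n$,
$$\mathbb P(\mathcal D)\ge e^{-3.87L}.\tag{17}$$

*Step 2: condition (a) of Theorem 4.* Fix a design in $\mathcal D$. We claim that for every $i$ and every $p$ in model $M$,
$$\sup_{[\delta,1]}|p|\lesssim\max_{j\ne i}|p(x_j)| .\tag{18}$$
Let $k=\lfloor M/100\rfloor$ and
$$H(\theta)=p(x(\theta))\,\sin k(\theta-\theta_i)\,\sin k(\theta+\theta_i).$$
This is an even trigonometric polynomial of degree at most $1.02M$ which vanishes at $\theta_i$. By (ii), its maximizer is within $\pi/J$ of a sample angle. Since $1.02/2.05<1/2$, Riesz's lemma gives $\sup|H|\lesssim\max_{j\ne i}|p(x_j)|$.

The same lemma shows that $|p(x(\theta))|$ is at least half its maximum on an interval of length $2/M$. The zeros of each sine factor are $\pi/k$ apart. So this interval contains a point at distance at least $1/4M$ from all of them, and there both factors are bounded away from zero. This proves (18).

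By (4) and (18), $(1-h_{Mi})^{-1}\le C$. Next, $b_m=(I-P_m)s_m$, where $s_m$ has entries $O(m^{-a})$. For $m>m_0$ this gives $|b_m|\lesssim\sqrt n\,m^{-a}\le1$. For $m\le m_0$, (iii) shows that $P_ms_m$ has bounded entries. Thus (a) holds with a fixed $T$ whenever $m_1>m_0$.

*Step 3: conclusion.* Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m-1$ on $[\delta,1]$. Among polynomials of that degree bounded by one on the interval, it has the largest modulus at each point outside. So (4) and (18) give, for $x<\delta$,
$$n^{-1}\mathcal T_m(x)^2\le\tau_m(x)\lesssim\mathcal T_m(x)^2,\qquad|\mathcal T_m(x)|=\cosh\Big(2(m-1)\operatorname{arcsinh}\sqrt{\tfrac{\delta-x}{1-\delta}}\Big).$$
Uniformly over $x\in[0,\delta/n]$ and $m\le M$, therefore,
$$\log\tau_m(x)=4Lm/M+o(L)+O(\log n).\tag{19}$$

Take $m_1=\lfloor(1-2\varepsilon)M\rfloor$ and $m_2=\lfloor(1-\varepsilon)M\rfloor$. By (iv), $\rho_M^2/(M-m_2)=o(L)$. If $L/\log n$ exceeds a constant depending on $\varepsilon$, then (19) gives condition (b) and $t\le9\varepsilon L=o(M-m_2)$. It also gives $n^{-3}\sqrt{\tau_{m_2}(x)}\ge2\sup|g|$. Theorem 4 yields, for $x\in[0,\delta/n]$,
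$$\mathbb E\big[(\widehat g_{\widehat w}(x)-g(x))^2\mid x_1,\dots,x_n\big]\ge\tfrac14n^{-6}\tau_{m_2}(x)\exp\big(-C\varepsilon\log(e/\varepsilon)L\big),$$
where $C$ does not depend on $\varepsilon$.

The interval $[0,\delta/n]$ has $F$-measure at least $n^{-a-1}$. Integrating over it and using (17) and (19),
$$\log R_n^{JMA}\ge\big(4-3.87-4\varepsilon-C\varepsilon\log(e/\varepsilon)-o(1)\big)L-O(\log n).$$
Choose $\varepsilon$ small, and then the constant in the theorem large. The right side is then at least $L/10$. ∎

**Proof of Corollary 1:** Suppose that $M_n\ge n^b$ along a subsequence, for some $b>0$. Choose $a>1/(2b)$ and apply Theorem 3 along that subsequence. The numerator diverges and the denominator tends to zero.

Otherwise $M_n=n^{o(1)}$. Take $a=1$ and $g=\sum_{j\ge1}j^{-4}\psi_j$, where $\psi_j$ is the orthonormal Legendre polynomial of degree $j$. Since $\sup|\psi_j'|=O(j^{5/2})$, $g$ is continuously differentiable. Then $R_n^{JMA}\ge\phi_{M_n}^2=n^{-o(1)}$, while the denominator is $O(n^{-2/3})$. ∎

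**Proof of Proposition 1:** Write $M=M_n$. Fix distinct design points $u_1=0$, $u_2=1$ and $u_3,\dots,u_n\in(0,1)$. Let $y$ be the vector of values of the sample-orthonormal polynomial of degree $M-1$. Then $\tilde e_M=0$ and $\tilde e_m=D_my$ for $m<M$, so
$$\sqrt{nCV_n(w)}\ge y'\sum_mw_m\tilde e_m\ge1-w_M .$$
By continuity, on a neighborhood of $(u_3,\dots,u_n,y)$ we have $\widehat m=M$ and $\widehat w_M\ge1/2$. The coefficient of degree $M-1$ is then bounded away from zero for both estimators.

Now set $x_i=b+su_i$ with $b\in[1/4,1/2]$ and $s\in(0,1/2)$. This leaves $CV_n$ unchanged and multiplies that coefficient by $s^{-(M-1)}$. Each integrated squared error is therefore at least $c_ns^{-2(M-1)}-C$, with $c_n>0$. The density of the data is bounded below on this set, and the change of variables has Jacobian $s^{n-2}$. Both risks are infinite because $\int_0^{1/2}s^{n-2M}ds=\infty$ when $2M\ge n+1$. ∎
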